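# Duration Diff-in-Diff with Anticipation: Identification in a Nonparametric Search Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diff-in-diff for durations assumes that people do not react to a treatment before it starts. Search theory implies that they react as soon as they know of it. We show that the assumption can be dropped. In our model individuals choose their exit hazard optimally from an unknown menu, groups differ by a fixed effect in the flow payoff, and the treatment and its perceived value are unrestricted. We require an ordered family of untreated hazards that covers the pre-treatment hazard of the treated. The pre-treatment gap, in payoff units, is then an exact affine function of a regressor built from untreated survival curves, and its intercept measures selection. If the menu changes only through an additive time effect, treatment effects are point identified with no further functional form. It suffices that the discount rate is known and that untreated hazards are neither constant nor one-to-one in time. For arbitrary menus, a known discount rate and complete follow-up, we find the exact identified set under staggered adoption. These results exclude persistent unobserved heterogeneity within groups. A separate theorem allows it, for fully anticipated benefit extensions of known value, given a known discount rate, a continuum of cohorts, light-tailed fixed effects, and an exogenous income variable that has full support and shifts survival monotonically.

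---

Many policies take effect at a known point in a spell. Benefits run out after a stated number of weeks, training becomes compulsory after a stated number of months, and pension rights vest at a stated tenure. Deaner and Ku (2024) show how to evaluate such policies by applying diff-in-diff to hazard rates. The pre-treatment gap between treated and untreated hazards measures the permanent difference between the groups, and this gap is carried forward. The argument requires that nobody responds to the treatment before it begins.

Their application shows how demanding this is. An Austrian reform, studied by Lalive, van Ours and Zweimüller (2006), moved benefit exhaustion from day 210 of a spell to day 273. A worker who knows this has less reason to search on day 200, and also on day 20. Deaner and Ku move the treatment date back by a week and note that any earlier response would bias their estimates. But if workers know the rules from the outset, no date is early enough. The pre-treatment gap then mixes selection with anticipation at every duration.

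We show that the two can be separated exactly, for a reason specific to durations. A future treatment matters only if the spell lasts until it begins. Its weight in current decisions therefore grows at a rate governed by exit hazards, which are observed. A permanent difference in payoffs matters at every date and has a different time profile.

Theorem 1 makes this precise in a search model with parallel trends in flow payoffs. It gives one equation that the pre-treatment gap must satisfy, and shows that the model implies nothing else. Within the model, a flat pre-trend rules out anticipation. For continuous hazards bounded away from zero, the common dynamics and proportional hazards specifications of Deaner and Ku are the special cases with a flat pre-trend.

The equation involves an unknown scale that converts differences between hazards into differences between payoffs. Theorem 2, our main result, identifies this scale when payoffs have a two-way fixed effects form, the untreated strata span an interval of types, and their hazards vary suitably over time. Treatment effects are then point identified with neither a no-anticipation assumption nor a link function. With complete follow-up, a hazard that peaks and then declines also identifies the discount rate. Theorem 3 allows the menu to change arbitrarily, given a known discount rate and complete follow-up. The identified set is then either a point or a one-sided interval, and the data reveal which.

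These theorems treat each group or covariate stratum as a single type. Theorem 4 allows persistent heterogeneity and selection on individual fixed effects. In exchange it needs a monetary treatment of known value, a continuum of cohorts, and an exogenous income variable with full support. Finally, we give a root-$n$ estimator for two groups under common dynamics with a known scale and discount rate. We do not develop estimators for the other cases.

### Related Literature

No anticipation is central to causal duration analysis (Abbring and van den Berg, 2003), although it conflicts with nonstationary search theory (Mortensen, 1977; van den Berg, 1990) and with evidence (Crépon et al., 2018). Our Bellman equation comes from that theory.

The closest idea is due to Malani and Reif (2015), who use forward-looking behavior to structure pre-trends in a parametric linear model. Here the response to incentives is unknown and nonlinear, and its growth is determined by survival. Gong (2021) bounds treatment effects by limiting the prevalence and size of anticipation. Fenaroli (2026) studies joint sensitivity to anticipation and non-parallel trends. Heckman and Navarro (2007) permit anticipation in dynamic treatment models, using factor structure and support conditions. Marx, Tamer and Tang (2022) ask when dynamic choices are compatible with parallel trends.

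We borrow several tools. That choice probabilities reveal values is due to Hotz and Miller (1993), and matching groups by rank recalls Athey and Imbens (2006). The envelope relation between values and expected durations is familiar from work on unemployment insurance (Chetty, 2008). Aguirregabiria (2010) and Norets and Tang (2014) study dynamic choice with an unknown shock distribution, and Abbring and Daljord (2020) study identification of the discount factor. Theorem 4 combines a special regressor (Lewbel, 2000) with the symmetry of cross-derivatives of a value function, which Allen and Rehbeck (2019) use for identification in demand models. To our knowledge, Theorems 1–4 are new.

## 1 Motivation and Background

Time $t\ge0$ is measured from the start of a spell. Group $0$ is untreated. A treated Group $k$ receives its treatment after duration $t_k>0$. Let $h_k$ be its hazard and $S_k(t)=\exp(-\int_0^t h_k)$ its survival function. The superscript $(0)$ refers to a world in which treatment neither occurs nor is expected. The average effect on the share that has exited is
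$$\tau_{k,t}:=S_k^{(0)}(t)-S_k(t).$$
It may be non-zero before $t_k$.

### 1.1 Duration Diff-in-Diff

Deaner and Ku place the counterfactual hazard in a known one-parameter family, $h_k^{(0)}(t)=h(t;x_k)$. Their leading cases are
$$h(t;x)=h_0(t)-x\quad\text{(common dynamics)},\qquad h(t;x)=e^{-x}h_0(t)\quad\text{(proportional hazards)}.\tag{1.1}$$
We call $x$ a *label* and let it range over an open interval $I$. Higher labels have lower hazards.

A family can also be obtained without functional form, by taking $h(t;x)$ to be the hazard of untreated individuals whose covariate equals $x$. Each treated covariate stratum then counts as a group, and its label need not equal its own covariate value.

In either case, define the *matched label* $r_k(t)$ by
$$h_k(t)=h(t;r_k(t)),\qquad 0\le t\le t_k.\tag{1.2}$$
Under common dynamics it is simply the gap $h_0(t)-h_k(t)$.

### 1.2 Consequences of the No-Anticipation Assumption

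No anticipation states that $r_k(t)=x_k$ before treatment. It is the only link between the data and $x_k$. If it is removed and nothing replaces it, every label is consistent with the data, since any discrepancy can be attributed to anticipation. We replace it with the requirement that anticipation results from optimizing behavior.

## 2 Model and Identification

At duration $t$, a person whose spell continues chooses a hazard $h$ from a set $\mathcal H_t\subset[0,\infty)$. She receives a flow payoff $\alpha+U_t(h)$, which includes the expected reward from exit. We call $(\mathcal H_t,U_t)$ the *menu*. With discount rate $\rho>0$, the value of being in the spell solves
$$\rho V(t)=\alpha+\max_{h\in\mathcal H_t}\{U_t(h)-hV(t)\}+\dot V(t).\tag{2.1}$$

For example, with benefits $b(t)$, job value $W(t)$ and effort cost $C_t$, we have $U_t(h)=b(t)+hW(t)-C_t(h)$. If offers arrive at rate $\nu_t$ and their values have distribution $F_t$, then $U_t(h)=b(t)+\nu_t\int_{1-h/\nu_t}^1F_t^{-1}(p)\,dp$.

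A hazard path is *generated by $\alpha$* on a time interval if (2.1) has a bounded, continuously differentiable solution there, and the path attains the maximum at every date. On $[0,\infty)$ this is the usual condition for optimality. On a bounded interval it is the condition for optimality given a terminal value, which is left free.

**Assumption 1 (Parallel Trends in Payoffs).** There are a common menu and a continuous, strictly increasing *scale* $a:I\to\mathbb R$ such that $h(\cdot;x)$ is generated by $a(x)$ on $[0,\infty)$ for every $x\in I$. Each treated group has a label $x_k\in I$ with $h_k^{(0)}=h(\cdot;x_k)$.

**Assumption 2 (Forward-Looking Anticipation).** Under the same menu, $h_k$ is generated by $a(x_k)$ on $[0,t_k]$.

**Assumption 3 (Ordering and Overlap).** The function $h$ is continuous on $[0,\infty)\times I$ and strictly decreasing in $x$. For $t\le t_k$, $h_k(t)$ lies in $h(t;I)$.

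Assumption 1 says that groups and strata differ only by a constant in the flow payoff, and that individuals foresee the untreated menu. Under (1.1), it extends the chosen specification to all types in $I$. Assumption 2 says that the treatment affects earlier behavior only through the perceived value of reaching $t_k$. That value is arbitrary. The treatment may change anything after $t_k$, and individuals may understand it, misjudge it or ignore it. We do assume that their beliefs are not revised before $t_k$.

The data consist of $h(t;x)$ for $x\in I$, and the hazards $h_k(t)$, on a follow-up window $[0,T]$ with $t_k\le T\le\infty$. An object is identified if all structures that satisfy the assumptions and produce these data assign it the same value. Identifying $x_k$ identifies every effect in the window, because
$$\tau_{k,t}=\exp\Big(-\int_0^th(s;x_k)\,ds\Big)-S_k(t).\tag{2.2}$$

### 2.1 Identification

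Define the discounted mean remaining duration of an untreated type, and a regressor built from it:
$$M(t;x):=\int_t^\infty\exp\Big(-\int_t^s\big(\rho+h(u;x)\big)du\Big)ds,\qquad Q_k(t):=\exp\Big(\int_0^t\frac{ds}{M(s;r_k(s))}\Big).\tag{2.3}$$
Both depend only on hazards and $\rho$.

**Theorem 1.** *(a) Under Assumptions 1–3, each $r_k$ is continuous and there is a constant $\kappa_k$ such that*
$$a(r_k(t))=a(x_k)+\kappa_kQ_k(t),\qquad 0\le t\le t_k.\tag{2.4}$$
*(b) Conversely, let $\rho>0$. Let $h\ge0$ be continuous on $[0,\infty)\times I$ and strictly decreasing in $x$, and let $a$ be continuous and strictly increasing. Suppose continuous paths $r_k$ in $I$ satisfy (2.4) for some $x_k\in I$ and $\kappa_k$. Then there is a menu under which Assumptions 1–3 hold, with this scale, these labels, and the hazards (1.2).*

The argument for (a) is as follows. Two people who choose the same hazard at the same date have the same value. The treated group thus has the value of type $r_k(t)$ but the flow payoff of type $x_k$. By (2.1), any shortfall in flow payoff must be made up by faster growth in value. A permanent unit of flow payoff is worth $M$, so $y=a(r_k)$ satisfies $M\dot y=y-a(x_k)$. The menu cancels, and (2.4) solves this equation.

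**Corollary 1.** *Suppose Assumptions 1–3 hold.*

*(i) If $r_k$ takes the same value at two dates, then $r_k\equiv x_k$ and there is no anticipation.*

*(ii) Otherwise $r_k$ is strictly monotone. If it increases then $x_k<r_k(0)$, and if it decreases then $x_k>r_k(0)$.*

*(iii) If $M$ is known and $a$ is known up to a positive affine transformation, then $x_k$ is identified from any two dates $s<t\le t_k$ by*
$$a(x_k)=\frac{Q_k(t)\,a(r_k(s))-Q_k(s)\,a(r_k(t))}{Q_k(t)-Q_k(s)}.\tag{2.5}$$

Parts (i) and (ii) require no knowledge of the scale or the discount rate. Part (ii) shows that anticipation, if present at all, is present from the first day. When $r_k$ increases, any imputation that uses a pre-treatment matched label overstates counterfactual survival. Backdating the treatment cannot remove this bias.

**Remark 1: Comparison to Deaner and Ku.** Take continuous hazards, bounded away from zero, that satisfy either specification in (1.1) with no anticipation. Then (2.4) holds with $\kappa_k=0$ for any scale. By Theorem 1(b), our model reproduces the same factual and counterfactual survival curves. The search structure restricts only the way in which no anticipation may fail.

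**Remark 2: The Role of Exit.** Suppose all difference quotients of $a$ lie in $[1,L]$ and $h\ge\underline h$. Then $M\le1/(\rho+\underline h)$, and (2.4) gives
$$|x_k-r_k(0)|\le\frac{L\,|r_k(t_k)-r_k(0)|}{e^{(\rho+\underline h)t_k}-1}.$$
When $\underline h>0$, the bound remains informative as $\rho\to0$. The risk of exit separates anticipation from selection even when individuals are very patient.

#### 2.1.1 Identification Under Two-Way Fixed Effects

The following condition makes the flow payoff the sum of a group effect, a time effect and an unknown function of the chosen hazard.

**Assumption 4 (Two-Way Fixed Effects).** $\mathcal H_t=\mathcal H$ and $U_t(h)=U(h)+\gamma(t)$, for unknown $\mathcal H$, $U$ and $\gamma$.

This assumption does not generally produce either family in (1.1). It is intended for a family obtained from untreated covariate strata.

**Theorem 2.** *Suppose Assumptions 1–4 hold and no $h(\cdot;x)$ is constant on the follow-up window. Suppose also that one of the following holds.*

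*(i) $\rho$ is known, and each $h(\cdot;x)$ takes some value twice in the window.*

*(ii) $\rho$ is known and $T=\infty$.*

*(iii) $T=\infty$, and some $h(\cdot;x)$ has a strict local extremum at a date $t_0>0$ and is monotone on $[t_0,\infty)$.*

*Then $\rho$ is identified, $M$ is identified on the window, and $a$ is identified up to a positive affine transformation. Hence $x_k$ and all effects $\tau_{k,t}$ in the window are point identified by (2.5) and (2.2).*

One treated group suffices. No payoff is observed, and the covariate may have bounded support. Case (i) allows censoring at $T$. It covers hazards that rise until benefits expire and then fall or level off. Case (iii) covers a peak followed by a decline.

The scale is identified because, with a fixed menu, equal hazards imply equal values even at different dates. When derivatives exist, this makes $a'(x)M(t;x)/\partial_xh(t;x)$ a function of $h(t;x)$ alone. Comparing strata that pass through the same hazard at different dates then reveals ratios of $a'$.

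#### 2.1.2 Identification Under Staggered Adoption

Now let the menu change arbitrarily. By Theorem 1(b), untreated hazards then say nothing about the scale. Anticipation itself does, because (2.4) determines $a$, up to an affine transformation, on the labels through which $r_k$ passes. Groups whose paths overlap can pool this information.

Let $O_k$ be the open interval between $r_k(0)$ and $r_k(t_k)$. If it is non-empty, let $C_k$ be the closure of the connected component of $\bigcup_jO_j$ that contains it.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $\rho$ is known, $T=\infty$, and all paths $r_j$ lie in one compact subset of $I$. If $r_k$ is constant, or if $x_k\in C_k$, then $x_k$ is point identified. Otherwise its identified set is exactly*
$$\{x\in I:x<\min C_k\}\ \text{ if $r_k$ increases},\qquad\{x\in I:x>\max C_k\}\ \text{ if $r_k$ decreases}.$$
*The data determine which case applies.*

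The compactness condition is automatic with finitely many groups. For example, if $r_1$ and $r_2$ increase and $r_2(0)\le x_1<r_1(0)<r_2(t_2)$, then Group 2's anticipation identifies Group 1's counterfactual. As another example, take an interval of treated strata whose paths increase and have endpoints that are continuous in the stratum. Every stratum with $x_k\ge\inf_jr_j(0)$ is then point identified. By contrast, a single anticipating group yields only the one-sided bound in Corollary 1(ii), so Assumption 4 cannot simply be deleted from Theorem 2.

### 2.2 Incorporating Unobserved Heterogeneity

Equation (2.4) does not survive mixing over latent types, as an example in Section 4 shows. The envelope argument behind it does, because it is linear in survival probabilities. It yields identification when the treatment has a known value.

Cohorts are indexed by their benefit exhaustion date $g\in[g_0,g_1]$. Cohort $g$ receives a known continuous flow payment $\delta(t)$ at durations $g_0<t\le g$, and knows this from the start. Cohort $g_0$ is untreated. An individual has a cohort $G$, an observed flow income $X$, a fixed effect $\eta$, and other unobserved characteristics $\xi$. She chooses a strategy $\pi$ from a set $\Pi(\xi)$ to maximize
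$$B(\pi,\xi)+\int_0^\infty e^{-\rho t}\big(X+\eta+\delta(t)1\{g_0<t\le G\}\big)S_{\pi,\xi}(t)\,dt.\tag{2.6}$$
Here $S_{\pi,\xi}$ is the survival function induced by the strategy, assumed continuous, and $B$ is the finite expected value of all other payoffs. Nothing else is assumed about strategies, so individual search technologies, persistent shocks and learning are allowed.

We assume that a maximizer exists, and that the selected survival function depends measurably on $(\xi,X+\eta,G)$. Let $s(t;\alpha,g)$ be its average over $\xi$ when $X+\eta=\alpha$ and $G=g$. Put $d(\alpha,g):=\int_0^\infty e^{-\rho t}s(t;\alpha,g)\,dt$.

**Assumption 5 (Selection on Fixed Effects).** i. $\xi$ is independent of $(X,\eta,G)$, and $\eta$ is independent of $X$ given $G$. ii. The law $F_g$ of $\eta$ in cohort $g$ has a moment generating function that is finite near zero. iii. $s(t;\alpha,g)$ is non-decreasing in $\alpha$, and $d(\cdot,g_0)$ is not constant. iv. Every cohort is observed with complete follow-up, and in each $X$ has a positive density on $\mathbb R$.

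The law $F_g$ need not vary smoothly with $g$. Observed and counterfactual survival in cohort $g$ are
$$S(t|x,g)=\int s(t;x+\eta,g)\,dF_g(\eta),\qquad S^{(0)}(t|x,g)=\int s(t;x+\eta,g_0)\,dF_g(\eta).$$
For a bounded monotone $\varphi$, call $\int e^{i\omega x}d\varphi(x)$ its *transform*. Let $m_g$ be the transform of $x\mapsto\int_0^\infty e^{-\rho t}S(t|x,g)\,dt$, and $n_g$ that of $x\mapsto S(g|x,g)$. Both are observed. Let $f_g(\omega):=\int e^{-i\omega\eta}dF_g(\eta)$.

**Theorem 4.** *Suppose individuals maximize (2.6), $\rho$ and $\delta$ are known, and Assumption 5 holds. For each $g$ and almost every $\omega$ near zero,*
$$\frac{f_g(\omega)}{f_{g_0}(\omega)}=\frac{m_g(\omega)}{m_{g_0}(\omega)}\exp\Big(i\omega\int_{g_0}^g\delta(u)e^{-\rho u}\frac{n_u(\omega)}{m_u(\omega)}\,du\Big).\tag{2.7}$$
*Moreover, $S^{(0)}(t|x,g)$ is point identified for every $g$ and $t$ and almost every $x$. So is each cohort's average effect at every duration, including durations before $g_0$.*

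Optimization equates two responses: that of discounted duration to the exhaustion date, and that of discounted benefit receipt at that date to income. Any discrepancy between them in the data is due to selection, and (2.7) accumulates these discrepancies across cohorts.

## 3 Estimation and Inference

Consider two groups under common dynamics, with $\rho$ and $a$ known. The choice $a(x)=x$ makes hazard gaps proportional to payoff gaps. As in Deaner and Ku, no hazard rate needs to be estimated.

Let $\hat S_0$ and $\hat S_1$ be the empirical survival functions, and set
$$\hat M(t;r):=\frac1{\hat S_0(t)}\int_t^\infty e^{-(\rho-r)(s-t)}\hat S_0(s)\,ds.$$
For a candidate label $x$ and initial gap $r(0)$, solve
$$\dot r(t)=\frac{a(r(t))-a(x)}{a'(r(t))\,\hat M(t;r(t))}.\tag{3.1}$$
Fix dates $0<s_1<s_2\le t_1$, and choose $(x,r(0))$ so that
$$\int_0^{s_j}r(t)\,dt=\ln\hat S_1(s_j)-\ln\hat S_0(s_j),\qquad j=1,2.\tag{3.2}$$
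With $\hat x$ the resulting label, the estimated effect is $\hat\tau_t:=\hat S_0(t)e^{\hat xt}-\hat S_1(t)$.

**Proposition 1.** *Suppose Assumptions 1–3 hold under common dynamics, $\rho$ is known, and $a$ is known and twice continuously differentiable with $a'>0$. Let $[x_-,x_+]\subset I$ contain $x_1$ and $r_1([0,s_2])$ in its interior. Suppose we have independent random samples of $n$ spells from each group, and that untreated durations $Z$ are uncensored with $E[e^{2bZ}]<\infty$ for some $b>\max\{0,x_+-\rho\}$.*

*Then, with probability tending to one, (3.1)–(3.2) have exactly one solution whose label and path lie in $[x_-,x_+]$. For each $t$, $\sqrt n(\hat x-x_1,\hat\tau_t-\tau_{1,t})$ converges to a centered normal distribution.*

The result holds whether or not there is anticipation. The estimator uses the treated group's survival at one more pre-treatment date than duration diff-in-diff requires.

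## 4 Illustration: The Impact of Unemployment Insurance

The model has a closed-form example. Take $\mathcal H_t=[0,\infty)$, $U_t(h)=(\rho+h)(1-\ln(\rho+h))$ and $\alpha=-(\rho+\lambda)$. At an interior choice $V=-\ln(\rho+h)$, and (2.1) becomes $\dot h=(\rho+h)(h-\lambda)$. The untreated hazard is the constant $\lambda$, so common dynamics holds with a linear scale. Before treatment,
$$S_1(t)=(1-w)e^{-\lambda t}+we^{\rho t},\qquad Q_1(t)=e^{\rho t}/S_1(t),\tag{4.1}$$
where $w$ measures anticipation and can take any value near zero.

The following numbers are illustrative and are not estimates. Let $\lambda=0.01$ per day in both cohorts, with negligible discounting. Suppose anticipation has lowered the treated hazard by 20% on day 202, the last pre-treatment day in Deaner and Ku's application. Then $w\approx0.032$, and the share still unemployed on that day has risen by 2.8 percentage points.

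Duration diff-in-diff, fitted to time-average hazards on days 153–202, reports a rise of 0.4 points. It attributes to selection a gap equal to 8% of the hazard, although the time-average gap moves by only 2% of the hazard across that window. Formula (2.5), with $h_1(0)=0.00968$, $h_1(202)=0.008$ and $Q_1(202)=6.23$, returns the true $\lambda=0.01$.

The example also shows why heterogeneity needs a separate argument. Mix two types $\lambda_1\ne\lambda_2$, with shares $p_j$ and anticipation parameters $w_j$. By (4.1), pre-treatment survival depends on these only through the products $p_j(1-w_j)$. If the treatment is unrestricted, the shares, and hence the counterfactual, cannot be recovered from this group's survival curve.

## Appendix: Proofs

Write $J_t(v):=\sup_{h\in\mathcal H_t}\{U_t(h)-hv\}$, so that (2.1) reads $\dot V=\rho V-\alpha-J_t(V)$. Let $V(t;x)$ and $V_k(t)$ be the solutions in Assumptions 1 and 2. When using $\alpha=a(x)$ as the coordinate, we write $V(t,\alpha)$ and $M(t,\alpha)$. By dominated convergence $M$ is jointly continuous. Also $0<M\le1/\rho$ and
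$$\partial_tM=(\rho+h)M-1.\tag{A.1}$$

**Lemma A.1.** *Under Assumptions 1 and 3, $V(t,\alpha)$ is continuously differentiable and $\partial_\alpha V=M$.*

*Proof.* Take $x<x'$, and put $\varepsilon=a(x')-a(x)$ and $D=V(\cdot;x')-V(\cdot;x)$. Each type could choose the other's hazard, so
$$-h(t;x)D\le J_t(V(t;x'))-J_t(V(t;x))\le-h(t;x')D.$$
Subtracting the Bellman equations gives
$$(\rho+h(t;x'))D-\varepsilon\le\dot D\le(\rho+h(t;x))D-\varepsilon.$$
Multiply each inequality by its integrating factor and integrate from $t$ to infinity. Since $D$ is bounded,
$$\varepsilon M(t;x)\le D(t)\le\varepsilon M(t;x').$$
Continuity of $M$ gives $\partial_\alpha V=M$. Thus $V(t,\alpha)=V(t,\alpha_0)+\int_{\alpha_0}^\alpha M(t,z)\,dz$, which is continuously differentiable by (A.1). ∎

**Lemma A.2.** *Under Assumptions 1 and 3, suppose $h^*$ attains $J_t(v)$. For any $x\in I$, $h^*=h(t;x)$ if and only if $v=V(t;x)$.*

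*Proof.* Adding two optimality inequalities gives, for every $x'\in I$,
$$(h^*-h(t;x'))(v-V(t;x'))\le0.\tag{A.2}$$
By Lemma A.1, $V(t;\cdot)$ is continuous and strictly increasing. If $v>V(t;x)$, choose $x'>x$ with $V(t;x')<v$. Then $h^*\le h(t;x')<h(t;x)$. Likewise, $v<V(t;x)$ implies $h^*>h(t;x)$. If $v=V(t;x)$, then (A.2) gives $h(t;x'')\le h^*\le h(t;x')$ whenever $x'<x<x''$, and continuity gives $h^*=h(t;x)$. ∎

**Proof of Theorem 1.** (a) Let $y(t)=a(r_k(t))$. By Lemma A.2, $V_k(t)=V(t,y(t))$. Since $\partial_\alpha V>0$, the implicit function theorem shows that $y$ is continuously differentiable. In particular $r_k$ is continuous. Differentiate the equality and use the Bellman equation on each side:
$$\rho V_k-a(x_k)-J_t(V_k)=\rho V_k-y-J_t(V_k)+M(t;r_k(t))\dot y.\tag{A.3}$$
Hence $M\dot y=y-a(x_k)$. This integrates to (2.4), with $\kappa_k=y(0)-a(x_k)$.

(b) Fix $x_0\in I$. Set $\mathcal H_t=h(t;I)$ and define
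$$V(t;x)=\int_{x_0}^xM(t;z)\,da(z),$$
$$U_t(h(t;x))=h(t;x)V(t;x)-\int_{x_0}^xh(t;z)M(t;z)\,da(z)-a(x_0).$$
At $v=V(t;x)$, the objective $U_t(h)-hv$ evaluated at $h(t;x)$ exceeds its value at $h(t;x')$ by
$$\int_{x'}^x\big(h(t;x')-h(t;z)\big)M(t;z)\,da(z).$$
This is non-negative for either ordering of $x$ and $x'$, because $h(t;\cdot)$ decreases. So $h(t;x)$ is a maximizer and $J_t(V(t;x))=-\int_{x_0}^xhM\,da-a(x_0)$. By (A.1),
$$\partial_tV=\rho V+\int_{x_0}^xhM\,da-a(x)+a(x_0)=\rho V-a(x)-J_t(V).$$
The function $V(\cdot;x)$ is continuously differentiable, and it is bounded because $M\le1/\rho$. This proves Assumption 1.

Now set $V_k(t)=V(t;r_k(t))$. Then $h_k(t)$ attains $J_t(V_k(t))$. By (2.4), $y=a(r_k)$ is continuously differentiable and $M\dot y=y-a(x_k)$. The derivative $\dot V_k$ equals the right side of (A.3), and hence the left side. This proves Assumption 2. Assumption 3 holds by construction. ∎

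**Proof of Corollary 1.** The function $Q_k$ is positive and strictly increasing. By (2.4), either $\kappa_k=0$ and $r_k\equiv x_k$, or $r_k$ moves strictly away from $x_k$ in the direction of the sign of $\kappa_k$. Eliminating $\kappa_k$ between two dates gives (2.5), which is preserved by affine transformations of $a$. ∎

**Proof of Theorem 2.** Take two admissible structures that produce the same data, and mark the second with tildes. Put $\theta=\tilde a\circ a^{-1}$. All dates below lie in the follow-up window.

*Step 1: the value functions are related by a fixed map.* Under Assumption 4, the maximizers in $J_t(v)$ do not depend on $t$. Lemma A.2 therefore shows that $h(t;x)=h(t';x')$ if and only if $V(t;x)=V(t';x')$. The same holds for $\tilde V$. So there is a one-to-one function $\chi$ with
$$\tilde V(t,\theta(\alpha))=\chi(V(t,\alpha))\quad\text{for all }t,\alpha.\tag{A.4}$$

*Step 2: $\theta$ and $\chi$ are smooth.* Fix $\alpha$. Its hazard is not constant, so neither is $V(\cdot,\alpha)$. Choose an interior date $t$ with $\partial_tV(t,\alpha)\ne0$. Varying the date in (A.4) shows that $\chi$ is continuously differentiable near $V(t,\alpha)$.

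Next vary $\alpha$ at that date. The function $\tilde V(t,\cdot)$ has a continuously differentiable inverse by Lemma A.1, so $\theta$ is continuously differentiable near $\alpha$. This holds for every $\alpha$, and by symmetry for $\theta^{-1}$. Hence $\theta'>0$.

At any date, (A.4) now shows that $\chi$ is continuously differentiable on the range of $V(t,\cdot)$, with
$$\chi'(V(t;x))=\theta'(a(x))\,\ell(t;x),\qquad \ell(t;x):=\tilde M(t;x)/M(t;x).\tag{A.5}$$
For fixed $x$, it follows that $\ell$ takes equal values at dates with equal hazards. By (A.1),
$$\partial_t\ell=(\tilde\rho-\rho)\ell+(\ell-1)/M.\tag{A.6}$$

*Step 3: $\tilde\rho=\rho$ and $\ell\equiv1$.* In case (i), (A.6) shows that $\ell-1$ is either identically zero or strictly monotone in $t$. It takes some value twice, so it is zero. In case (ii), $\tilde M=M$ by (2.3).

In case (iii), fix the label in the hypothesis. There are dates $s<t_0<s'$, arbitrarily close to $t_0$, with equal hazards. Rolle's theorem and continuity of $\partial_t\ell$ give $\partial_t\ell(t_0;x)=0$. By (A.6),
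$$1/M(t_0;x)-\rho=1/\tilde M(t_0;x)-\tilde\rho.\tag{A.7}$$
Let $E_\rho(s)=\exp(-\int_{t_0}^s(\rho+h(u;x))\,du)$. Since $\int_{t_0}^\infty(\rho+h)E_\rho=1$,
$$\frac1{M(t_0;x)}-\rho=\frac{\int_{t_0}^\infty h(s;x)E_\rho(s)\,ds}{\int_{t_0}^\infty E_\rho(s)\,ds}.$$
This is a weighted average of a continuous, monotone, non-constant function. Raising $\rho$ multiplies the weights by a strictly decreasing function of $s$, whose covariance with $h$ is non-zero. The average therefore changes. So (A.7) forces $\tilde\rho=\rho$, and case (ii) applies.

*Step 4: $\theta$ is affine.* We now have $\chi'(V(t,\alpha))=\theta'(\alpha)$. Fix $\alpha_0$, and choose $t$, $t'$ and $v$ with $V(t,\alpha_0)<v<V(t',\alpha_0)$. These inequalities persist for $\alpha$ near $\alpha_0$. Each such type has value $v$ at some date, so $\theta'(\alpha)=\chi'(v)$. Thus $\theta'$ is locally constant on an interval, and $\theta$ is affine.

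Both structures have the same $r_k$ and, by Step 3, the same $Q_k$. Formula (2.5) gives $\tilde a(\tilde x_k)=\theta(a(x_k))=\tilde a(x_k)$. Hence $\tilde x_k=x_k$. ∎

**Proof of Theorem 3.** Constant paths are covered by Corollary 1(i). Suppose $r_k$ increases; the other case is symmetric. All $Q_j$ are known.

Let $a$ and $\tilde a$ be scales consistent with the data. By (2.4), on each non-empty $O_j$ we have $\tilde a=p+qa$ for some $p$ and $q>0$. These constants agree on overlapping intervals, so they are constant on each component of $\bigcup_jO_j$. By continuity, one such relation holds throughout $C_k$. Comparing intercepts in (2.4) gives
$$\tilde a(\tilde x_k)=p+qa(x_k).$$
If either $x_k$ or $\tilde x_k$ belongs to $C_k$, this implies $\tilde x_k=x_k$. That proves point identification when $x_k\in C_k$, and shows that all admissible structures fall in the same case. If $x_k\notin C_k$, Corollary 1(ii) places every admissible label below $c:=\min C_k$.

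Conversely, suppose $x_k<c$ and take any $x^*\in I$ with $x^*<c$. On a compact subinterval of $I$ containing $x^*$ and all paths, define $\tilde a=a$ to the right of $c$, and
$$\tilde a(x)=a(c)-\frac{a(c)-a(x_k)}{a(c)-a(x^*)}\big(a(c)-a(x)\big)\qquad\text{for }x\le c.$$
Extend $\tilde a$ to an increasing homeomorphism from $I$ onto $\mathbb R$.

The point $c$ is an endpoint of a component, so it lies in no $O_j$. Hence $\tilde a$ is an affine function of $a$ along each path, and $\tilde a(r_j)$ is affine in $Q_j$. Its intercept equals $\tilde a(\tilde x_j)$ for some $\tilde x_j\in I$, because $\tilde a$ is onto. For Group $k$ the intercept is $a(x_k)=\tilde a(x^*)$. Theorem 1(b) now supplies a structure with the same data and $\tilde x_k=x^*$. ∎

**Proof of Theorem 4.** *Step 1: symmetry.* Fix $\xi$, and let $W(\alpha,g)$ be the maximum of (2.6). For each strategy, the objective has partial derivatives
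$$\int_0^\infty e^{-\rho t}S_{\pi,\xi}(t)\,dt\quad\text{in }\alpha,\qquad\delta(g)e^{-\rho g}S_{\pi,\xi}(g)\quad\text{in }g.$$
These are uniformly bounded, so $W$ is Lipschitz. Along any horizontal or vertical line it is differentiable almost everywhere. At such points its derivative equals that of the objective at the selected strategy, which touches $W$ from below. This is the envelope argument of Milgrom and Segal (2002).

Compute $W(\alpha',g)-W(\alpha,g)-W(\alpha',g_0)+W(\alpha,g_0)$ along horizontal lines and then along vertical lines. Averaging over $\xi$ gives
$$\int_\alpha^{\alpha'}\big(d(z,g)-d(z,g_0)\big)dz=\int_{g_0}^g\delta(u)e^{-\rho u}\big(s(u;\alpha',u)-s(u;\alpha,u)\big)du.$$
Let $\mu_g$ and $\nu_g$ be the transforms of the monotone functions $d(\cdot,g)$ and $s(g;\cdot,g)$. Differentiate twice in $\alpha'$, in the sense of distributions, and take Fourier transforms:
$$\mu_g(\omega)=\mu_{g_0}(\omega)-i\omega\int_{g_0}^g\delta(u)e^{-\rho u}\nu_u(\omega)\,du.\tag{A.8}$$

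*Step 2: the selection formula.* By Assumption 5.iii, $\mu_{g_0}(0)>0$ and $|\nu_u|\le1$. So (A.8) shows that, for all sufficiently small $|\omega|$, $\mu_u(\omega)\ne0$ for every $u$. Integrating its logarithmic derivative in $u$ yields
$$\frac{\mu_g}{\mu_{g_0}}=\exp\Big(-i\omega\int_{g_0}^g\delta(u)e^{-\rho u}\frac{\nu_u}{\mu_u}\,du\Big).$$
By Assumption 5.i, $m_u=\mu_uf_u$ and $n_u=\nu_uf_u$. By Assumption 5.ii, each $f_u$ is real analytic, so its zeros are isolated. Fubini's theorem shows that, for almost every $\omega$, $f_u(\omega)\ne0$ at $u=g_0$ and at almost every other $u$. For those $\omega$ we may replace $\nu_u/\mu_u$ by $n_u/m_u$. This gives (2.7).

*Step 3: the counterfactual.* Take a second structure with the same data. By (2.7), $f_g\tilde f_{g_0}=\tilde f_gf_{g_0}$ almost everywhere near zero. By analyticity this holds on all of $\mathbb R$.

Write $(F\star\varphi)(x)=\int\varphi(x+\eta)\,dF(\eta)$. These operators commute. Fix $t$, put $s_0=s(t;\cdot,g_0)$, and let
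$$\varphi=F_g\star s_0-\tilde F_g\star\tilde s_0$$
be the difference between the two counterfactuals. The untreated cohort gives $F_{g_0}\star s_0=\tilde F_{g_0}\star\tilde s_0$ almost everywhere. Hence, almost everywhere,
$$F_{g_0}\star\varphi=F_g\star\tilde F_{g_0}\star\tilde s_0-\tilde F_g\star F_{g_0}\star\tilde s_0=0.$$
The function $\varphi$ has bounded variation. Its transform is continuous and vanishes wherever $f_{g_0}\ne0$, so it vanishes everywhere. Thus $\varphi$ is almost everywhere constant, and the last display shows that the constant is zero. Integrating over the density of $X$ identifies the average effects. ∎

**Proof of Proposition 1.** By Theorem 1, $(x_1,r_1(0))$ solves the population version of (3.1)–(3.2).

*Uniqueness.* On $[0,s_2]\times[x_-,x_+]$, the function $M$ is bounded away from zero and uniformly Lipschitz in $r$. The same is true of $\hat M$ with probability tending to one. Take two solutions $r$ and $\tilde r$ of (3.1) with different parameters. Their difference $e=r-\tilde r$ satisfies
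$$\dot e=\beta(t)e+\frac{a(\tilde x)-a(x)}{a'(\tilde r)\,\hat M(t;\tilde r)}$$
almost everywhere, for a bounded function $\beta$. So $e(t)\exp(-\int_0^t\beta)$ is either strictly monotone or a non-zero constant. Thus $e$ vanishes at most once, and cannot integrate to zero over both $[0,s_1]$ and $[s_1,s_2]$. This proves uniqueness.

The derivative of the population path in any non-zero direction of $(x,r(0))$ solves a linear equation of the same form. The same argument shows that the population Jacobian of (3.2) is non-singular.

*Existence and limit distribution.* Let $\mathbb B$ be the Banach space of Borel functions on $[0,\infty)$ with norm
$$\|f\|=\sup|f|+\Big(\int_0^\infty e^{2bs}f(s)^2ds\Big)^{1/2}.$$
By Cauchy–Schwarz, $\int_t^\infty e^{-(\rho-r)(s-t)}f(s)\,ds$ and each of its derivatives in $r$ are bounded by a multiple of $\|f\|$, uniformly on $[0,s_2]\times[x_-,x_+]$. Near the truth, the right side of (3.1) is therefore continuously differentiable in $(r,x,S_0)$, uniformly in $t$.

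Apply the implicit function theorem first to the integral form of (3.1) in $C[0,s_2]$, and then to (3.2). A solution exists for all $(S_0,S_1(s_1),S_1(s_2))$ near the true value in $\mathbb B\times\mathbb R^2$, and is continuously differentiable in these arguments.

The process $\sqrt n(\hat S_0-S_0)$ converges in the supremum norm by Donsker's theorem. It converges in the weighted $L^2$ norm by the Hilbert space central limit theorem, because $E\int_0^Ze^{2bs}ds<\infty$. Tightness in both norms gives a centered Gaussian limit in $\mathbb B$. The values of $\hat S_1$ at $s_1$, $s_2$ and $t$ are sample means from an independent sample.

A differentiable map of asymptotically Gaussian arguments is asymptotically Gaussian, by the functional delta method (van der Vaart, 1998, Theorem 20.8). Applying this to $(\hat x,\hat\tau_t)$ completes the proof. ∎
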